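# Approximating Escape Probabilities of Rational Planar Probabilistic Piecewise Constant Derivative Systems in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An almost surely stable system may travel far from its equilibrium before it converges. We study the probability $p$ that a *Planar Probabilistic Piecewise Constant Derivative System (Planar PPCD)* with rational data ever leaves a given ball around the origin. Our main result is a randomized algorithm that, with probability at least $3/4$, computes $p$ up to an error $\varepsilon p+2^{-m}$. Its running time is polynomial in the bit length of the input, $m$ and $1/\varepsilon$. It needs no irreducibility, no stability margin and no number-theoretic conjecture. In contrast, computing $p$ up to $2^{-m}$ is #P-hard. The same algorithm approximates ruin probabilities of finite Markov chains with rational probabilities and integer weights written in binary. The main idea is to find the first barrier crossing of an exponentially long random path while generating only polynomially many of its points.

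## 1 Introduction

A stable system should converge to its equilibrium, and it should stay close to the equilibrium on the way. Das and Prabhakar [7] studied the first requirement for planar PPCD, where a point moves at constant rates inside cones and switches mode randomly on their boundaries. They reduced convergence to a property of a finite Markov chain whose edge weights are logarithms of distance ratios. In this paper, we ask a quantitative question about the second requirement: *can one efficiently compute the probability that a planar PPCD ever leaves a given ball?*

The reduction turns this into a ruin problem for the weighted chain. Direct simulation of that chain meets three obstacles. An execution may switch exponentially many times before it escapes. Its distance from the origin is then a product of exponentially large powers, and we know of no polynomial-time method for comparing such a product with the radius. Finally, escape may be exponentially rare.

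We overcome all three obstacles for planar PPCD with rational data and well-defined executions (Section 6.1). The escape probability $p$ can be estimated up to $\varepsilon p+2^{-m}$ in randomized time polynomial in the input length, $m$ and $1/\varepsilon$. The probability of reaching a smaller ball before escaping can be estimated up to additive error $\varepsilon$. The polynomials have large degree, and we make no claim of practical efficiency.

Our approach has three parts.

- A variant of binary search finds the first passage time of an integer random walk with few queries. Its error bound does not depend on the step distribution. We run it on a path of the chain that is generated on demand.
- The logarithmic weights can be rounded to polynomially many bits. If the frequently used cycles have at most four independent weights, Baker's theorem excludes a tiny overshoot of the barrier. If they have five, a transience estimate makes a tiny overshoot unlikely.
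- The escape probability is monotone in the distance from the origin, and this lets us turn additive estimates into relative ones.

Section 2 discusses related work, and Section 3 illustrates the obstacles on a planar robot. Section 4 fixes notation. Section 5 develops the algorithms for weighted Markov chains, Section 6 applies them to PPCD, and Section 7 concludes.

## 2 Related Work

Decidability of stability for planar hybrid systems was studied in [18], and the probabilistic case in [7]. Abstractions for more general polyhedral systems appear in [8]. These works address qualitative properties. The test in [7] takes the sign of a linear combination of logarithms. In the bit model, such signs can be computed in polynomial time when the number of logarithms is fixed, and in general under the Lang–Waldschmidt conjecture [9]. The same difficulty arises for multiplicative rewards [4].

For probabilistic one-counter automata with unit updates, termination probabilities can be approximated in polynomial time [20]. Binary weights give an exponentially larger automaton, and incommensurable logarithms admit no exact expansion into unit updates. For nonnegative binary costs, the threshold problem is PP-hard [13] and lies in the counting hierarchy [14]. Counting knapsack solutions, an acyclic special case, has a fully polynomial approximation scheme [12]. Standard rare-event methods for ruin [2,15] simulate paths step by step. Fast simulation of extrema is known for processes with independent increments [11]. We know of no earlier polynomial-time approximation for general finite chains with binary weights of both signs, even with additive error.

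We borrow several ideas. Sampling edge counts by state elimination appears in [3]. Generating long random sequences on demand is due to [10], and [6] answers first-return queries for random Dyck paths. Odlyzko [17] studied the search for the maximum of a simple random walk. The BEST theorem was applied to cost chains in [14]. Our last step combines the threshold tables of [12] with multilevel splitting [15]. The new ingredients are the distribution-free search (Theorem 1) and the rounding theorem (Theorem 2).

## 3 Case Study: A slowly converging planar robot

Consider a robot that circles the origin through the four quadrants, as in [7]. In the first quadrant its velocity is $(-1,1+\eta)$ or $(-1,1-\eta)$, chosen by a fair coin on entry. The other quadrants use rotated copies of these vectors. Each quarter turn multiplies the distance from the origin by $1\pm\eta$. Since $(1+\eta)(1-\eta)<1$, the robot converges almost surely.

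Start it at $(1,0)$ and put a wall at radius $R$. With $\eta=2^{-n}$ and $R=2^n$, the description has $O(n)$ bits. An execution that passes the wall makes at least $2^n\log R$ switches. Its distance at a switch has the form $(1+\eta)^i(1-\eta)^j$, which can have exponentially many digits. This distance is a martingale, so the escape probability lies between $1/(R(1+\eta))$ and $1/R$.

Thus all three obstacles occur in a small model. Here the martingale happens to give a good estimate. The algorithm below also covers biased and correlated faults of widely different sizes.

## 4 Preliminaries

Throughout, $c$ denotes a positive absolute constant that may change between occurrences, and $0<\varepsilon<1$. The *height* of a positive rational is the larger of its numerator and denominator in lowest terms.

### 4.1 Weighted Discrete-time Markov Chains with Barriers

A weighted discrete-time Markov chain (WDTMC) has a finite state set $\Sigma$, an initial state $s_0$, a rational transition matrix $P$, and a weight $W(e)$ on each edge $e\in E$. Its random path is $\sigma_0=s_0,\sigma_1,\dots$.

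The *count vector* $\kappa_n\in\mathbb N^E$ records how often each edge occurs in the first $n$ steps. It determines $n$ and $\sigma_n$. For a count vector $\kappa$, we write $|\kappa|$ for its length and $\kappa(u)$ for the total count of the edges leaving the state $u$. We extend $W$ linearly to $\mathbb Q^E$ and put $W_n=W(\kappa_n)$.

**Definition 1 (Instance).** An instance is a WDTMC with barriers $a_s,b_s\in[-\infty,\infty]$ for each state $s$. Its crossing times are
$$\tau_s=\inf\{n:\sigma_n=s,\ W_n>b_s\},\qquad \tau^+=\min_s\tau_s,\qquad \tau^-=\inf\{n:W_n<a_{\sigma_n}\}.$$
It is *integer* if all weights and finite barriers are integers. It is *logarithmic* if they are logarithms of given positive rationals.

All numbers are written in binary, and $L$ denotes the bit length of the instance. Thus there are at most $L$ states and edges, and a simple path or cycle has probability at least $2^{-L}$. In a logarithmic instance, its weight is the logarithm of a rational of height at most $2^L$.

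### 4.2 Results from the Literature

Let $S_n$ be a sum of $n$ independent, identically distributed (i.i.d.) real variables, and let $M_n=\max_{0\le i\le n}S_i$.

**Spitzer's identity [19].** For $d>0$, with both sides possibly infinite,
$$\sum_{n\ge0}\mathbb E\,e^{-(2M_n-S_n)/d}=\exp\sum_{n\ge1}\frac1n\,\mathbb E\,e^{-|S_n|/d}.\tag{1}$$

**Montgomery-Smith's inequality [16].** For $i\le t$ and $y>0$,
$$\Pr(|S_i|>y)\le3\Pr(|S_t|>y/10).\tag{2}$$

**The BEST theorem [1].** Let $\kappa$ be the count vector of a path from $s_0$ to $s$. The number of paths from $s_0$ with this count vector is
$$T(\kappa)\,\frac{\kappa(s)!\prod_{u\ne s}(\kappa(u)-1)!}{\prod_e\kappa(e)!}.\tag{3}$$
Here $u$ ranges over the visited states. The factor $T(\kappa)$ is the sum of $\prod_{e\in\mathcal A}\kappa(e)$ over the spanning trees $\mathcal A$ of those states that are oriented towards $s$.

**The Baker–Wüstholz theorem [5].** Let $\Lambda\ne0$ be an integer combination of the logarithms of at most five positive rationals. If the heights are at most $2^A$ and the coefficients have absolute value at most $B$, where $A,B\ge3$, then
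$$|\Lambda|\ge\exp(-cA^5\log B).\tag{4}$$

## 5 Analyzing Escape in Weighted Discrete-time Markov Chains

We first treat a single random walk. We then show how to access long paths of a chain and how to round its weights, and finally assemble the algorithms.

### 5.1 Finding the first passage of a random walk

Let $Z_n=Z_0+X_1+\dots+X_n$ have a fixed start and i.i.d. steps. Let $\tau=\inf\{n:Z_n>b\}$. We begin with two estimates of a kind familiar from fluctuation theory. The first is proved in the Appendix.

**Lemma 1.** *Suppose $\Pr(|X_1|\ge d)\ge\eta$, where $d,\eta>0$. For every interval $I$ and $N\ge1$,*
$$\sum_{n\le N}\Pr(Z_n\in I)\le c\,(1+|I|/d)\sqrt{N/\eta}.$$

The second says that a walk cannot linger just below the barrier.

**Lemma 2.** *Suppose $\Pr(|X_1|\ge d/40)\ge\eta$, where $d,\eta>0$. The expected number of $n<\tau$ with $Z_n>b-d$ is at most $c/\eta$.*

*Proof.* Restart the walk at the first such time, and let $S_n$ be its subsequent displacement. Every counted time satisfies $M_n<d$ and $M_n-S_n<d$. By (1), the expectation is at most $e^2\exp\sum_{n\ge1}f_n/n$, where $f_n=\mathbb E\,e^{-|S_n|/d}$.

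We have $f_n\le\sum_{i\ge0}e^{-i}\Pr(|S_n|\le(i+1)d)$. Lemma 1 therefore gives $F_n:=f_1+\dots+f_n\le\min(n,\sqrt{An})$ for an integer $A\le c/\eta$. Summing by parts,
$$\sum_{n\ge1}\frac{f_n}{n}=\sum_{n\ge1}\frac{F_n}{n(n+1)}\le\log(A+1)+2.\qquad\square$$

Now let the walk and $b$ be integer-valued. Fix a horizon $N$ and put $h=\lceil\log_2(N+1)\rceil$. A *block of level $j$* is a nonempty set of integers $(i2^j,(i+1)2^j]\cap[1,N]$. A block with right end $r$ has *class* $0$ if $Z_r>b$. Otherwise its class is the integer $k\ge1$ with $2^{k-1}\le b+1-Z_r<2^k$.

**Search with width $K$.**

1. If $Z_0>b$, return $0$. Otherwise retain the block $[1,N]$.
2. For $j=h-1,\dots,0$, split the retained blocks into blocks of level $j$. Retain the earliest $K$ of each class, and also the block containing $N$.
3. Return the least retained $n$ with $Z_n>b$, or $\infty$ if there is none.

**Theorem 1.** *For every integer step distribution, except with probability $ch/\sqrt K$, the search returns $\tau$ if $\tau\le N$ and $\infty$ otherwise. It reads $O(1+hK\log D)$ values of the walk, where $D=2+\max_{n\le N}|b-Z_n|$.*

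*Proof.* There are $O(\log D)$ classes, which gives the bound on reads. The search can fail only by discarding the block containing $\tau$.

Fix a level, with block length $t$, and suppose this block is discarded there. It does not contain $N$, so its right end is $r=t\lceil\tau/t\rceil$. At least $K$ earlier blocks share its class $k$. Their right ends precede $\tau$, so $k\ge1$.

Put $\eta=K^{-1/2}$ and $Y=X_1+\dots+X_t$. Let $k^*$ be the largest positive integer with $\Pr(|Y|\ge2^{k^*}/40)\ge\eta$, or $0$ if there is none.

If $k>k^*$, then $Z_\tau-Z_r\ge2^{k^*}$. Given $\tau$, the difference $Z_r-Z_\tau$ is a sum of fewer than $t$ fresh steps. By (2), this case has probability at most $3\Pr(|Y|>2^{k^*}/20)<3\eta$.

If $1\le k\le k^*$, then the walk $(Z_{it})_{i\ge0}$ visits $(b-2^{k^*},b]$ at least $K$ times before exceeding $b$. By Lemma 2 and Markov's inequality, this has probability at most $c/(\eta K)$.

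Summing over the $h$ levels proves the theorem. $\square$

### 5.2 Accessing long paths of a Weighted DTMC

The next lemma, proved in the Appendix, shows that an exponential horizon suffices, however close the average weight is to zero.

**Lemma 3.** *From $L$ and $\varepsilon$ one can compute integers $N,H\le(2^L/\varepsilon)^c$ with the following property. In every integer or logarithmic instance of length at most $L$, with probability at least $1-\varepsilon$, every state $s$ satisfies:*

1. *those of the first $N+1$ visits to $s$ that occur do so by time $H$;*
2. *if $\tau_s$ is finite, it is one of these visits.*

We cannot write down $H$ steps, but we can answer questions about them.

**Lemma 4.** *Adaptively chosen queries for $\kappa_n$, with $n\le H$, can be answered so that the joint law of the answers is within total variation distance $\varepsilon$ of the true one. The time is polynomial in $L$, $\log H$, $1/\varepsilon$ and the number of queries.*

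*Proof.* Number the states $1,\dots,q$, with $s_0=1$. At each step, let the chain jump to state $1$ with probability $\varepsilon/(2H)$. This changes the law of the first $H$ steps by at most $\varepsilon/2$.

Let $\pi_j$ be the path with all states above $j$ deleted. It is a Markov chain with matrix $P_j$, where $P_q$ is the modified matrix and
$$P_{j-1}(u,v)=P_j(u,v)+\frac{P_j(u,j)P_j(j,v)}{1-P_j(j,j)}.$$
These matrices are computed in polynomial time by Gaussian elimination.

The path $\pi_1$ is constant. We obtain $\pi_j$ from $\pi_{j-1}$ by treating its steps independently. A step $u,v$ is kept with probability $P_j(u,v)/P_{j-1}(u,v)$. Otherwise it is replaced by $u,j,\dots,j,v$, where the number of copies of $j$ is geometric with success probability $1-P_j(j,j)$.

For each triple $(j,u,v)$, encode these choices by two Bernoulli sequences. The first says which occurrences of $u,v$ are replaced. The distances between successive ones in the second give the geometric variables.

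Suppose we can query prefix sums of these sequences. Given the count vector of a prefix of $\pi_{j-1}$, we can then compute the count vector of its expansion in $\pi_j$. For each $(u,v)$, this takes one prefix sum in the first sequence and one binary search in the second. By iterating, we can test whether the full expansion of a prefix in $\pi_q$ has length at most $n$. We stop whenever a length exceeds $n$.

For $j=1,\dots,q$, we now find the longest prefix of $\pi_j$ that passes this test, together with its next step. For $j=1$, this is a binary search. For $j>1$, the prefix consists of the expansion of the previous one, followed by a proper initial part of the expansion of its next step. That expansion is $u,v$ or $u,j,\dots,j,v$, so another binary search suffices. At $j=q$ we obtain $\kappa_n$.

Only the first $O(H)$ positions of each sequence are involved. The Appendix recalls how to generate their prefix sums on demand, with total error at most $\varepsilon/2$. $\square$

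### 5.3 Rounding logarithmic weights

We need a transience estimate that is uniform over all step distributions. It is proved in the Appendix.

**Lemma 5.** *Let $\nu$ be a nonnegative measure on $\mathbb Z^5$ of mass less than $1$, and let $G=\sum_{n\ge0}\nu^{*n}$. For every positive integer $k$ and $\ell=k^2$,*
$$\sum_{\|v\|_\infty<\ell}G(v)\le c\,\ell^5\,G(0)/k.$$

We use it to show that tiny overshoots account for only a small fraction of the crossings.

**Theorem 2.** *Given $L,H,m,\varepsilon$, one can compute $\gamma=2^{-B}$, with $B$ polynomial in $L,\log H,m,1/\varepsilon$, such that the following holds. In every logarithmic instance of length at most $L$, for every state $s$ with finite barrier $b=b_s$,*
$$\Pr(\exists n\le H:\ \sigma_n=s,\ b<W_n\le b+\gamma)\le\varepsilon\Pr(\tau_s<\infty)+2^{-m}.$$

*Proof.* For a large absolute constant $c_0$, put
$$k=\lceil c_0L^2/\varepsilon\rceil,\qquad\ell=k^2,\qquad\zeta=1/(50L\ell).$$
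Increase $H$ if necessary so that $H\ge1/\zeta$, and let $\theta=1-1/(2H)$. Choose a polynomially bounded integer $M$ with
$$M\ge(5L\ell+1)/\zeta,\qquad 2H\big(e^{-M}+2Le^{-M\zeta^2/4}\big)\le2^{-m-1}.\tag{5}$$
We will require $\gamma$ to be small three times. Each requirement has the form $\gamma\le2^{-B}$ for a polynomial $B$ in the parameters.

Count vectors below belong to paths from $s_0$ to $s$, and cycles are identified with their edge counts. Let $\mathcal N$ consist of the count vectors with length at most $H$ and weight in $(b,b+\gamma]$. We may assume that it contains a vector $z$.

Let $V\subseteq\mathbb Q^E$ be the span of $\mathcal N-z$, and choose a basis from that set. Each basis vector has entries at most $H$ and weight at most $\gamma$ in absolute value. With $\Delta=L(LH)^L$, Cramer's rule gives
$$|W(v)|\le\Delta\gamma\|v\|_\infty\qquad(v\in V).\tag{6}$$

*Step 1: Arithmetic.* Call simple cycles *independent* if their weights are linearly independent over $\mathbb Q$. Call a count vector *rich* if its edges with count at least $(L+1)M$ contain five independent cycles. For small $\gamma$, we claim:

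- (a) five independent cycles are linearly independent modulo $V$;
- (b) every vector in $\mathcal N$ is rich.

If (a) fails, Cramer's rule gives a nontrivial integer combination of the five cycles that lies in $V$ and has coefficients at most $\Delta$ in absolute value. Its weight is nonzero, and by (6) has absolute value at most $5\Delta^2\gamma$. This contradicts (4).

For (b), decompose $\kappa\in\mathcal N$ into a simple path and at most $L$ simple cycles with multiplicities. Call a cycle heavy if its multiplicity is at least $(L+1)M$. The path, the other cycles and $-b$ together contribute the logarithm of a single rational of height $2^{O(L^3M)}$.

If $\kappa$ is not rich, the weights of the heavy cycles have a $\mathbb Q$-basis consisting of at most four of them. The prime exponents of the corresponding rationals are at most $L$ in absolute value. By Cramer's rule, all heavy weights have coordinates in this basis with a common denominator $D\le24L^4$ and numerators at most $24L^4$ in absolute value. Hence $D(W(\kappa)-b)$ is a nonzero integer combination of at most five logarithms, with coefficients $O(L^4H)$. Its value is at most $D\gamma$, which again contradicts (4).

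*Step 2: Expected visits.* Give each count vector the mass $\mu(\kappa)=\theta^{|\kappa|}\Pr(\kappa_{|\kappa|}=\kappa)$. For the chain started at $s$, define
$$G(v)=\sum_{n\ge0}\theta^n\,\Pr\nolimits_s(\sigma_n=s,\ \kappa_n\in v+V).$$
Then $1\le G(0)<\infty$.

Let $\rho$ be the probability in the theorem, and let $\mathcal R$ be the set of rich vectors in $z+V$. Richness persists as a path grows, and $\theta^H\ge1/2$. By (b) and the strong Markov property at the first visit to $\mathcal N$,
$$\mu(\mathcal R)\ge\tfrac12\,\rho\,G(0).\tag{7}$$

Call $\kappa$ *typical* if $|\kappa|\le2HM$ and every edge $e=(u,u')$ with $\kappa(e)\ge M$ satisfies
$$1-\zeta\le P(e)\kappa(u)/\kappa(e)\le1+\zeta.\tag{8}$$
For each real $\lambda$, the process $\exp\big(\lambda\kappa_n(e)-(e^\lambda-1)P(e)\kappa_n(u)\big)$ is a nonnegative supermartingale starting at $1$. A violation of (8) makes it at least $e^{M\zeta^2/4}$ for one of $\lambda=\pm\zeta/2$. The probability that a violation ever occurs is therefore at most $2Le^{-M\zeta^2/4}$. Also $\sum_n\theta^n=2H$ and $\theta^{2HM}\le e^{-M}$. By (5), the atypical vectors have total mass at most $2^{-m-1}$.

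*Step 3: Shifting a vector.* Put $F_i(\kappa)=\{e:\kappa(e)\ge iM\}$ for $1\le i\le L+1$. Let $\kappa\in\mathcal R$ be typical. There are at most $L$ edges, so for some $i$ all counts are at distance at least $M/2$ from $iM$. Choose such an $i$, and give $\kappa$ the *label* $(i,F)$, where $F=F_i(\kappa)$.

For each $F$ that arises, fix five independent cycles $C_1,\dots,C_5$ in $F$, and let
$$\mathcal B_F=\Big\{\sum_{r=1}^5j_r\operatorname{sign}(W(C_r))\,C_r:\ j_r\in\{1,\dots,\ell\}\Big\}.$$
Let $v\in\mathcal B_F$. Since $\|v\|_\infty\le5\ell<M/2$, the vector $\kappa+v$ has the same support and flow balance as $\kappa$. It is therefore a count vector, and $F_i(\kappa+v)=F$. Moreover, $W(v)\ge2^{-L-1}$, while (6) gives $W(\kappa)>b-2HM\Delta\gamma$. Thus, for small $\gamma$,
$$W(\kappa+v)>b.\tag{9}$$

We next compare masses. The mass $\mu(\kappa)$ is expression (3) multiplied by $\prod_e(\theta P(e))^{\kappa(e)}$. In this formula, change $\kappa$ into $\kappa+v$ one unit at a time. There are at most $5L\ell$ changes, all on edges whose original count is at least $M$.

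An increase on $e=(u,u')$ multiplies the formula by
$$\theta\cdot\frac{P(e)\kappa(u)}{\kappa(e)}\cdot\frac{x}{\kappa(u)}\cdot\frac{\kappa(e)}{y}\cdot\frac{T_{\rm new}}{T_{\rm old}},$$
where $x$ and $y$ are within $5L\ell+1$ of $\kappa(u)$ and $\kappa(e)$. The polynomial $T$ has nonnegative coefficients and degree at most one in each variable, so its ratio lies in $[1,1+\zeta]$. By (5) and (8), each of the five factors and each of their reciprocals is at least $1-\zeta$. A decrease contributes the reciprocal of such a product. Hence
$$\mu(\kappa+v)\ge(1-\zeta)^{25L\ell}\mu(\kappa)\ge\tfrac12\mu(\kappa).\tag{10}$$

*Step 4: Summation.* Let $\mathcal T_{i,F}$ be the set of vectors $\kappa+v$ produced from the label $(i,F)$. By (a), the class of $\kappa+v$ modulo $V$ determines $v$, so each is produced once. By (10), the vectors with this label have total mass at most $2\ell^{-5}\mu(\mathcal T_{i,F})$.

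Again by (a), the five cycles generate a copy of $\mathbb Z^5$ in $\mathbb Q^E/V$. The restriction of $G$ to it has the form required by Lemma 5. Indeed, take $\nu$ to be the law of the count vector at the first positive time when the state is $s$ and the vector lies in this subgroup, discounted by $\theta$ per step. Restarting at the first visit to $\mathcal T_{i,F}$ gives
$$\mu(\mathcal T_{i,F})\le\Pr(\text{some }\kappa_n\in\mathcal T_{i,F})\cdot c\,\ell^5G(0)/k.$$

By (9), a path that visits any of these sets has $\tau_s<\infty$. For fixed $i$, the set $F_i(\kappa_n)$ increases with $n$ and so takes at most $L+1$ values. Thus one path visits at most $(L+1)^2$ of the sets $\mathcal T_{i,F}$. Summing over labels and using (7),
$$\tfrac12\rho\,G(0)\le2^{-m-1}+c\,(L+1)^2\Pr(\tau_s<\infty)\,G(0)/k.$$
Since $G(0)\ge1$, a sufficiently large $c_0$ proves the theorem. $\square$

To *round* a logarithmic instance, replace its weights by dyadic lower approximations and its finite upper barriers by dyadic upper approximations, each within $\gamma/(H+1)$. Then scale them to integers. Every crossing of a rounded upper barrier is a true crossing. Every true crossing by time $H$ with overshoot greater than $\gamma$ is a rounded crossing.

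### 5.4 Computability

We first sample the crossings. Let $\kappa_\infty$ be a special symbol.

**Theorem 3.** *For integer and logarithmic instances, the pair $(\kappa_{\tau^+},\kappa_{\tau^-})$ can be sampled within total variation distance $\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$.*

*Proof.* There are $O(L)$ sources of error below, and we allow each a probability $\varepsilon/(cL)$. Take $N$ and $H$ from Lemma 3. In the logarithmic case, round the instance using Theorem 2.

Fix a state $s$ that the path visits. Let $N_s$ be the smaller of $N$ and the total number of returns to $s$. Let $Z_0,\dots,Z_{N_s}$ be the accumulated integer weights at the successive visits. Conditionally on $Z_0$ and $N_s$, the increments are i.i.d.: each is the weight of an excursion conditioned to return. So Theorem 1 applies, with a polynomial width $K$. Infinite barriers need no search.

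On the event of Lemma 3, the first $H$ steps reveal whether $s$ is visited and determine $N_s$. Each $Z_i$ is found by binary search over time, using Lemma 4. We thus obtain $\tau_s$ and its count vector.

Do this for all states on the same generated path, and take the earliest crossing. Repeat on that path with weights $-W$ and upper barriers $-a_s$ to obtain $\tau^-$. A union bound completes the proof, so no independence between the searches is needed. $\square$

We now use the sampler to estimate rare crossings.

**Theorem 4.** *For integer and logarithmic instances, let $p=\Pr(\tau^+<\infty)$. A randomized algorithm, running in time polynomial in $L,m,1/\varepsilon$, returns $\hat p$ such that $|\hat p-p|\le\varepsilon p+2^{-m}$ with probability at least $3/4$.*

*Proof.* It suffices to obtain the error $O(\varepsilon p+2^{-m})$.

*Preparation.* Take $H$ from Lemma 3 with error $2^{-m}$. In the logarithmic case, round the instance using Theorem 2 with parameters $\varepsilon/L$ and $m+L$. At each step, send the chain with probability $2^{-m}/H$ to a sink with zero weights and upper barrier $+\infty$. The new crossing probability $p'$ satisfies
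$$p'\le p\le p'+\varepsilon p+3\cdot2^{-m}.$$

Next, implement each transition distribution with fair coins. Draw an integer bit by bit, stop as soon as it determines an edge, and restart if it falls outside the range given by the common denominator. Only polynomially many bit strings are undecided, since each must straddle a boundary between two outcomes. These strings become auxiliary states, joined by edges of weight zero. One further state for each original edge carries its weight. All auxiliary states have upper barrier $+\infty$. This preserves $p'$ and makes every nonzero transition probability at least $1/2$.

Let $\psi(s,x)$ be the crossing probability from state $s$ with initial weight $x\in\mathbb Z$. It is nondecreasing in $x$, and it can at most double in one step.

Put $\eta=1/\lceil8m/\varepsilon\rceil$. The expected number of steps with nonzero weight is at most $2^mH+1$. By Markov's inequality, there is a computable integer $X$ of polynomial bit length, exceeding all finite barriers in absolute value, such that $\psi(s,\cdot)$ varies by at most $\eta2^{-m-1}$ on each of $[X,\infty)$ and $(-\infty,-X]$.

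*Tables.* A *table of depth $j$ and accuracy $\alpha$* is a function $f:\Sigma\times\mathbb Z\to[0,1]$ that is a nondecreasing step function of $x$, equals $1$ for $x>b_s$, and satisfies
$$f/\alpha\le\psi\le\alpha\max(f,2^{-j}).\tag{11}$$
The indicator of $x>b_s$ has depth $0$ and accuracy $1$. Given a table with $j<m$ and $\alpha\le2$, we construct one of depth $j+1$ and accuracy $\alpha(1+4\eta)$.

Let $Y_n$ be the current state and weight, and let $T$ be its hitting time of $U=\{f>0\}$. Define $g(y)=\mathbb E_y[f(Y_T);\,T<\infty]$. Every crossing lies in $U$, so $\psi(y)=\mathbb E_y[\psi(Y_T);\,T<\infty]$. Consequently $g/\alpha\le\psi\le\alpha g$ everywhere.

On $U$ we have $g=f$. From a start outside $U$,
$$f(Y_T)\le\alpha\psi(Y_T)\le2\alpha\psi(Y_{T-1})\le2^{3-j}.$$
The set $U$ is described by one barrier per state, so Theorem 3 samples $Y_T$. Average the sampled values of $f$, capped at $2^{3-j}$, counting $0$ when $T=\infty$. By Hoeffding's inequality, polynomially many samples estimate $g(y)$ within $\eta2^{-j-1}$ with any inverse-polynomial failure probability.

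Choose a rational grid from $2^{-j-1}$ to $1$, with $O(m/\eta)$ points and consecutive ratios at most $1+\eta$. For each state $s$ and grid value $v$, compute a threshold $t(s,v)$ as follows.

- If the estimate at $-X$ is at least $v$, set $t=-\infty$.
- Otherwise, if the estimate at $X$ is below $v$, set $t=+\infty$.
- Otherwise, bisect to find an integer $t$ with an estimate below $v$ at $t-1$ and an estimate at least $v$ at $t$.

The estimates need not be monotone. Monotonicity of $\psi$ and the choice of $X$ give
$$x\ge t\ \Rightarrow\ \psi(s,x)\ge(1-2\eta)v/\alpha,\qquad x<t\ \Rightarrow\ \psi(s,x)\le(1+2\eta)\alpha v.$$
Let $f'(s,x)$ be the largest $v$ with $x\ge t(s,v)$, or $0$ if there is none, and reset it to $1$ for $x>b_s$. Then $f'$ satisfies (11) with depth $j+1$ and accuracy $\alpha(1+4\eta)$.

After $m$ rounds, the accuracy is at most $e^{\varepsilon/2}\le1+\varepsilon$. We return $f(s_0,0)$, which is within $\varepsilon p'+2^{1-m}$ of $p'$. All finite thresholds lie in $[-X,X]$, so every sampled instance has polynomial size. There are polynomially many estimates, and we make them all correct with probability at least $3/4$. $\square$

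## 6 Probabilistic Piecewise Constant Derivative Systems

### 6.1 Formal Definition of Planar PPCD

We use the planar model of [7] and make its input format explicit.

**Definition 2 (Rational planar PPCD).** A rational planar PPCD has finitely many locations. Each location $q$ has an invariant, which is a closed convex cone in $\mathbb R^2$ bounded by two rational rays, and a nonzero rational flow vector. A probabilistic edge assigns to $q$ and one of its rays a rational distribution on locations bounded by that ray.

An execution starts in a given location at a rational point $x_0\ne0$ on one of its rays. It follows the flow until it meets the other ray, draws a new location there, and continues. If it never meets the other ray, it flows forever. We assume that executions are well defined: on entry to a location the flow points into the interior of the invariant, and every ray that is reached has a probabilistic edge.

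**Definition 3 (Escape and safe arrival).** Let $0<\delta\le R$ be rational, with $\|x_0\|\le R$ in the Euclidean norm. The *escape probability* is the probability that the execution ever has norm greater than $R$. The *safe arrival probability* is the probability that it attains a norm less than $\delta$ without having escaped earlier.

Both events concern the whole continuous trajectory.

### 6.2 Escape Probability of Planar PPCD

We add barriers to the quotient chain of [7].

**Lemma 6.** *From a rational planar PPCD and $x_0,\delta,R$, one can construct in polynomial time a logarithmic instance in which escape is the event $\{\tau^+<\infty\}$ and safe arrival is the event $\{\tau^-<\infty,\ \tau^-\le\tau^+\}$.*

*Proof.* A state $s$ is a location together with its entry ray. The segments followed from different points of this ray are scaled copies of one another. Divide the squared norm along such a segment by its initial value. Let $\lambda_s$ be the final value of this ratio, and let $\mu_s$ be its minimum. Both are rational and computable in polynomial time. Both are positive, because the flow is transverse to the entry ray.

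Give the edges leaving $s$ the switching probabilities and the weight $\log\lambda_s$. At the $n$-th switching point $x_n$, we have $W_n=\log(\|x_n\|^2/\|x_0\|^2)$. Set
$$b_s=\log\frac{R^2}{\|x_0\|^2\max(1,\lambda_s)},\qquad a_s=\log\frac{\delta^2}{\|x_0\|^2\mu_s}.$$
By convexity of the norm, the next segment escapes exactly when $W_n>b_s$. It meets the open ball of radius $\delta$ exactly when $W_n<a_s$. If both events first occur on the same segment, convexity shows that arrival comes first.

For an infinite segment, define $a_s$ in the same way and set $b_s=-\infty$. Its successor is a sink with zero weights and barriers that are never crossed. $\square$

Our main theorem follows.

**Theorem 5.** *Given a rational planar PPCD with well-defined executions, and $x_0,\delta,R$, there are randomized algorithms that, with probability at least $3/4$, compute:*

1. *the escape probability $p$ within $\varepsilon p+2^{-m}$, in time polynomial in the input length, $m$ and $1/\varepsilon$;*
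2. *the safe arrival probability within $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Apply Lemma 6. The first claim is Theorem 4. For the second, average $O(\varepsilon^{-2})$ independent samples from Theorem 3, each drawn with error $\varepsilon/2$. $\square$

The dependence on $1/\varepsilon$ cannot be replaced by a polynomial in $\log(1/\varepsilon)$ unless #P-hard problems have randomized polynomial-time algorithms. The argument adapts the usual reduction from knapsack counting (compare [13]).

**Proposition 1.** *Computing the escape probability within $2^{-m}$, with $m$ in unary, is #P-hard, even for rational planar PPCD all of whose executions converge.*

*Proof.* Given positive integers $w_1,\dots,w_n,t$, it is #P-hard to count the subsets with sum at most $t$ (see [12]). Put $D=4(\sum_iw_i)^2$ and $R=1+(t+\frac12)/D$.

Use the quadrants as invariants and start at $(1,0)$. Make one quarter turn with distance ratio $1$. Then make $n$ quarter turns, where the $i$-th has ratio $1$ or $1+w_i/D$ by a fair coin. All later quarter turns have ratio $1/2$.

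If the chosen subset has sum $w$, the largest norm on the execution lies between $1+w/D$ and $e^{w/D}\le1+(w+\frac14)/D$. The execution therefore escapes exactly when $w>t$. An estimate within $2^{-n-2}$ determines the count. $\square$

## 7 Conclusion

We showed that the escape probability of a rational planar PPCD can be approximated in randomized polynomial time, with relative accuracy down to exponentially small values. The algorithm never computes the sign of the average edge weight, which is the quantity that decides almost sure stability in [7]. We leave open whether it can be derandomized, and whether exact comparison of the escape probability with a rational threshold is decidable.

## Appendix

### Proof of Lemma 1

By symmetry, assume that $q=\Pr(X_1\ge d)\ge\eta/2$. It suffices to treat a half-open interval $I$ of length $d$.

Run the walk on a Poisson clock $\Pi(t)$ of rate one. The steps that are at least $d$, and the remaining steps, form independent compound Poisson processes. Condition on the second process and on the sequence of step sizes of the first. At most one value of the number of steps of the first process puts the walk in $I$. A Poisson variable of mean $qt$ takes any one value with probability at most $(qt)^{-1/2}$. Thus $\Pr(Z_{\Pi(t)}\in I)\le(qt)^{-1/2}$.

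For $n\le N$, Markov's inequality for the time of the $(n+1)$-st step gives
$$\int_0^{2N+2}\Pr(\Pi(t)=n)\,dt=\Pr(\Pi(2N+2)>n)\ge\tfrac12.$$
Hence $\sum_{n\le N}\Pr(Z_n\in I)\le2\int_0^{2N+2}(qt)^{-1/2}dt\le c\sqrt{N/\eta}$. $\square$

### Proof of Lemma 3

It suffices to obtain failure probability $O(\varepsilon)$ for one state $s$.

Consider the first positive time at which the chain is at $s$ or at a state from which $s$ is unreachable. From any start, this time is at most $L+1$ with probability at least $2^{-L}$. Its fourth moment is therefore at most $2^{cL}$. Once $N$ is chosen, Markov's inequality gives the first assertion with $H=\lceil(N+1)2^{cL}/\varepsilon\rceil$. It also shows that, except with probability $\varepsilon$, the weight at the first visit to $s$, if there is one, is at most $2^{cL}/\varepsilon$ in absolute value.

The second assertion is immediate if $b_s$ is infinite or the first visit is a crossing. If $s$ is transient, each visit is the last with probability at least $2^{-L}$, which suffices. So let $s$ be recurrent, and let $X$ be the weight of an excursion from $s$. We may assume that $X$ is not identically zero.

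Some simple cycle in the component of $s$ then has nonzero weight. Travel from $s$ to this cycle and back along simple paths, either going round the cycle or omitting it. One of these two closed paths has nonzero weight, so it contains an excursion of nonzero weight. This excursion uses each edge at most three times. Its probability and its absolute weight are therefore at least $2^{-cL}$.

Let $Z_n$ be the walk with steps distributed as $X$, started at $0$, and let $b$ be the correspondingly shifted barrier. For a suitable $A=(2^L/\varepsilon)^c$,
$$A\ge1/\varepsilon,\qquad0\le b\le A,\qquad\mathbb EX^4\le A^4,\qquad\Pr(|X|\ge1/A)\ge1/A.$$

*Case 1: $\mathbb EX\ge-A^{-19}$.* Let $T$ be the exit time from $[-A^8,b]$. From any start in this interval, Lemma 1 gives $n\Pr(T>n)\le cA^9\sqrt{nA}$. The walk thus exits within $cA^{19}$ steps with probability at least $1/2$, and so $\mathbb ET\le cA^{19}$. Wald's identity gives
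$$\mathbb EZ_T\ge-c,\qquad\mathbb E\max(Z_T,0)\le b+(\mathbb ET\cdot\mathbb EX^4)^{1/4}\le cA^6.$$
It follows that $\Pr(Z_T<-A^8)\le cA^{-2}$. Except with probability $c/A$, the walk crosses $b$ within $A^{20}$ steps.

*Case 2: $\mathbb EX<-A^{-19}$.* A crossing at step $n$ requires $Z_n-n\,\mathbb EX>nA^{-19}$. Kolmogorov's maximal inequality on the ranges $(2^iN,2^{i+1}N]$ bounds the probability of a crossing after step $N$ by
$$\sum_{i\ge0}\frac{2^{i+1}NA^2}{(2^iNA^{-19})^2}=\frac{4A^{40}}N.$$

In both cases, $N=\lceil A^{41}\rceil$ suffices. $\square$

### Prefix sums for Lemma 4

We follow the tree construction of [10]. Pad a Bernoulli sequence to a length that is a power of two. Its total sum is binomial. Given the sum in a dyadic block, the sum in its left half is hypergeometric. Given all sums revealed so far, the unsplit blocks are independent and uniform subject to their sums. We can therefore generate block sums when they are first needed and store them. Each prefix query requires $O(\log H)$ samples, and the law is correct for adaptive queries.

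Both distributions have a unimodal mass function $f$ with an explicit mode $x_0$. On each side of the mode, bound $f$ on $2^i\le|x-x_0|<2^{i+1}$ by its value at the end nearer to $x_0$. This envelope has $O(\log H)$ pieces and total mass at most $2$, so rejection sampling succeeds with probability at least $1/2$ per trial.

Stirling's series evaluates $f$ to $B$ bits in time polynomial in $B$ and the bit length of the parameters. We use a polynomial precision and number of trials, and return the mode if all trials fail. This makes the total error over all samples at most $\varepsilon/2$.

### Proof of Lemma 5

On the torus $\mathbb T^5=\mathbb R^5/\mathbb Z^5$, put $\varphi(\xi)=1-\sum_v\nu(v)e^{2\pi iv\cdot\xi}$ and $r=\operatorname{Re}\varphi>0$. We first recall why $\sqrt{|\varphi|}$ and $\sqrt r$ are subadditive, a standard property of negative definite functions. With $q=1-\nu(\mathbb Z^5)$,
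$$\varphi(\xi)+\varphi(\omega)-\varphi(\xi+\omega)=q+\sum_v\nu(v)(1-e^{2\pi iv\cdot\xi})(1-e^{2\pi iv\cdot\omega}).$$
By Cauchy–Schwarz, the right side has modulus at most $2\sqrt{r(\xi)r(\omega)}$. This gives both inequalities.

The Fourier transform of $G$ is $1/\varphi$. Hence the positive measure $d\beta=r|\varphi|^{-2}d\xi$ has total mass $G(0)$. We claim that the cube $Q=(-\frac1{2k},\frac1{2k})^5$ satisfies
$$\beta(Q)\le64\,G(0)/k.\tag{12}$$

Let $D_t=\{|\varphi|\le t\}$ and $F=Q\cap D_t$. The dilate $kF$ has volume $k^5|F|$. For $\xi\in F$, subadditivity puts both $kF$ and $\xi+kF$ inside $D_{4k^2t}$. Since $r$ is even, $r(\xi)\le2r(\xi+\omega)+2r(\omega)$. Integrating over $\omega\in kF$, and then over $\xi\in F$, yields
$$\int_{Q\cap D_t}r\le4k^{-5}\int_{D_{4k^2t}}r.$$
Multiply by $2t^{-3}$ and integrate over $t>0$. The left side becomes $\beta(Q)$, and the right side becomes $4k^{-5}(4k^2)^2G(0)$. This proves (12).

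Finally, the function $\chi(v)=\prod_{i=1}^5\max(0,1-|v_i|/(2\ell))$ is at least $2^{-5}$ when $\|v\|_\infty<\ell$. Its Fourier transform $\hat\chi$ is a product of five Fejér kernels, each nonnegative and at most $\min(2\ell,1/(8\ell\xi_i^2))$ for $|\xi_i|\le1/2$. Thus $\hat\chi\le(2\ell)^5$ everywhere, and $\hat\chi\le(2\ell)^4$ outside $Q$. By (12),
$$\sum_v\chi(v)G(v)=\int\hat\chi\,d\beta\le(2\ell)^5\Big(\frac{64}k+\frac1{2\ell}\Big)G(0),$$
which proves the lemma. $\square$
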